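# A DIRECT PROOF OF THE PAIRWISE INDEPENDENCE THEOREM OF INDEPENDENT COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a regular square matrix act on independent, non-constant sources. The identifiability theorem of Independent Component Analysis (ICA) says that pairwise independent outputs are mutually independent. If at most one source is Gaussian, it also says that the matrix is then a permutation up to scale factors. The usual proof relies on the Darmois–Skitovich theorem, and through it on the theorems of Marcinkiewicz and Cramér. The proof given here uses none of the three. Its main step takes two second derivatives of one equation, and notes that all the rows of a regular matrix but one have a line as their common kernel. Sources and matrix may be real or complex, and no density or moment is assumed.

## 1. INTRODUCTION

Random variables and matrices are complex, the real ones being a particular case. A star denotes complex conjugation, boldface letters denote vectors, and "regular" means invertible. For scalar variables of finite variance we write $\langle x,y\rangle=E\{xy^*\}$, $\|x\|^2=\langle x,x\rangle$ and $\operatorname{var}\{x\}=\|x-E\{x\}\|^2$.

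A variable or a vector is called Gaussian if its real and imaginary parts are jointly Gaussian. Their covariance matrix may be singular, and circularity is not required.

### 1.1. Characteristic functions

The first and second characteristic functions of a scalar variable $x$ are

$$\varphi(u)=E\{\exp i(ux+u^*x^*)\},\qquad \psi(u)=\log\varphi(u),\qquad u\in\mathbb C. \tag{1}$$

The logarithm is the principal one, and is used only near $u=0$. If $x$ has finite variance, then $\psi$ is of class $C^2$ there. Using Wirtinger derivatives, we set

$$h(u)=-\frac{\partial^2\psi}{\partial u\,\partial u^*}(u),\qquad\text{so that}\qquad h(0)=\operatorname{var}\{x\}. \tag{2}$$

For real $x$, the function $\psi$ depends only on $t=u+u^*$, and $h=-d^2\psi/dt^2$. Two textbook properties will be needed [2, ch. XV].

*Moments:* If $\varphi$ is of class $C^\infty$ near $0$, then all moments of $x$ are finite and are obtained by differentiating $\varphi$ at $0$.

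*Gaussian laws:* A Gaussian law is determined by its moments. Hence $x$ is Gaussian whenever $\psi$ agrees near $0$ with a polynomial of degree at most 2 in $(u,u^*)$.

### 1.2. Problem statement

Let the sources $s_1,\dots,s_N$ be mutually independent, none of them being almost surely constant. Let $A$ be a regular $N\times N$ matrix, and

$$\mathbf z=A\,\mathbf s. \tag{3}$$

Theorem (13) of Comon and Cardoso [1] asserts, for $A$ with unit-norm columns, the equivalence of three conditions: the $z_j$ are pairwise independent; they are mutually independent; $A$ is a permutation.

As printed, the third condition needs two corrections, both made in [3, Theorem 11]. Scale factors must be allowed, as $A=-I$ shows. Gaussian sources must also be restricted, since every rotation of two independent real standard Gaussian variables has independent components. We prove the equivalence of the first two conditions with no restriction on the sources in (3). We prove their equivalence with the third, up to scale factors, when at most one source is Gaussian.

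The proof in [3] invokes the Darmois–Skitovich theorem [4, 5]; a detailed account is given in [6, section 2.2]. A much shorter argument, based on the Hessian of the logarithmic density or characteristic function, is due to Theis [7]; see also [8, section 3.2]. It is the closest to ours. However, it starts from *mutual* independence, which makes the Hessian diagonal, and it requires second derivatives to exist. Pairwise independence only makes the entry $(j,k)$ vanish on the coordinate plane $(j,k)$. Section 2 shows how to work with this weaker information.

## 2. SHARED SOURCES

Throughout this section, the $z_j$ in (3) are pairwise independent. Call $s_p$ *shared* if column $p$ of $A$ has at least two non-zero entries. The functions (1) and (2) attached to $s_p$ are denoted $\varphi_p,\psi_p,h_p$.

For $j\ne k$, the joint characteristic function of $(z_j,z_k)$ is the product of the marginal ones. Taking logarithms gives, for small $u$ and $v$,

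$$\sum_p\big[\psi_p(A_{jp}u+A_{kp}v)-\psi_p(A_{jp}u)-\psi_p(A_{kp}v)\big]=0. \tag{4}$$

The bracket vanishes identically when $A_{jp}A_{kp}=0$. Any such index may therefore be kept in the sum or dropped from it.

### 2.1. Existence of variances

The first lemma allows us to differentiate (4). It may be skipped under the standing assumption of [1] that moments are finite up to order 4. Its proof is the usual smoothing of a functional equation by integration.

**Lemma (5)**

*Every shared source has finite variance.*

**Proof**

Fix $j\neq k$, and keep in (4) only the indices with $A_{jp}A_{kp}\neq0$. Near $0$, the functions $g_p=-2\operatorname{Re}\psi_p=-\log|\varphi_p|^2$ are continuous, even and non-negative. Integrate the real part of (4) against a $C^\infty$ probability density $\rho(u)$ supported in a small disk around $0$. After translating $u$, we get for small $v$

$$\sum_p g_p(A_{kp}v)=\sum_p\int g_p(A_{jp}u)\,\big[\rho(u-vA_{kp}/A_{jp})-\rho(u)\big]\,du .$$

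The right side is smooth in $v$. The left side is even and vanishes at $0$, so it is $O(|v|^2)$. Its terms are non-negative, hence $g_p(v)=O(|v|^2)$ for each of them.

Let $d=s_p-s_p'$, where $s_p'$ is an independent copy of $s_p$. Then

$$E\{1-\cos(vd+v^*d^*)\}=1-|\varphi_p(v)|^2\le g_p(v)=O(|v|^2).$$

Divide by $|v|^2$, and let $v\to0$ along the real axis, then along the imaginary axis. Fatou's lemma gives $E\{|d|^2\}<\infty$. By Fubini's theorem, $E\{|s_p-c|^2\}<\infty$ for some constant $c$. □

### 2.2. Identification via second derivatives

The next lemma is the main step. Differentiating (4) at $v=0$ is a classical device in characterizations by constant regression [9]. The step that appears to be new is to do so for all $k\ne j$ at once, so that the regularity of $A$ leaves a single unknown function.

**Lemma (6)**

*If $s_q$ is shared, then $h_q$ is constant near $0$.*

**Proof**

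Choose $j$ with $A_{jq}\neq0$. Let $S$ be the set of indices $p$ such that $s_p$ is shared and $A_{jp}\neq0$; it contains $q$. For every $k\ne j$, equation (4) holds with the sum taken over $S$, and its terms are $C^2$ by Lemma (5). Apply to it each of the operators $\partial^2/\partial u^*\partial v$ and $\partial^2/\partial v^*\partial v$, and set $v=0$:

$$\sum_{p\in S}A_{kp}\,A_{jp}^*\,h_p(A_{jp}u)=0, \tag{7}$$

$$\sum_{p\in S}|A_{kp}|^2\,\big[h_p(A_{jp}u)-h_p(0)\big]=0. \tag{8}$$

Let $\mathbf w(u)$ have components $A_{jp}^*h_p(A_{jp}u)$ for $p\in S$, and $0$ elsewhere. By (7), it lies in the common kernel of the rows $k\neq j$ of $A$, which is a complex line. Moreover $\mathbf w(0)\ne\mathbf 0$, because $\operatorname{var}\{s_q\}>0$. Thus $\mathbf w(u)=\lambda(u)\,\mathbf w(0)$ for some scalar $\lambda(u)$, that is,

$$h_p(A_{jp}u)=\lambda(u)\operatorname{var}\{s_p\},\qquad p\in S .$$

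Now (8) reads

$$\big(\lambda(u)-1\big)\sum_{p\in S}|A_{kp}|^2\operatorname{var}\{s_p\}=0 .$$

Take $k\ne j$ with $A_{kq}\neq0$. The sum is then positive, so $\lambda(u)=1$ for all small $u$. □

## 3. IDENTIFIABILITY

### 3.1. A criterion for Gaussianity

The following criterion is immediate for real variables. For complex ones, $h$ only gives the Laplacian of $\psi$, and we conclude with Bessel's inequality. Two known ideas enter that argument: orthogonal polynomials with an exponential generating function, as in Meixner [10], and the hyponormality of multiplication on a space of polynomials, which goes back to Halmos [11]. No result of these papers is needed.

**Lemma (9)**

*If $x$ has finite variance and $h$ is constant near $0$, then $x$ is Gaussian.*

**Proof**

By section 1.1, it suffices to show that $\psi$ is a polynomial of degree at most 2 near $0$.

*Real case.* Here $d^2\psi/dt^2$ is constant, and we are done.

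*Complex case.* A constant is Gaussian, so we may rescale $x$ to have $h=1$. Then $\psi(u)+uu^*$ is harmonic near $0$. It therefore equals $f(iu)+g(iu^*)$, where $f$ and $g$ are convergent power series without constant term. In particular, all moments of $x$ are finite. Comparing Taylor coefficients in (1) gives an identity of formal power series in two indeterminates:

$$E\{\exp(ax+bx^*)\}=\exp\big(ab+f(a)+g(b)\big). \tag{10}$$

Setting $b=0$, then $a=0$, shows that the coefficients of $g$ are the conjugates of those of $f$. Define polynomials $e_n$ in $x$, and numbers $c_r$, by

$$\exp\big(ax-f(a)\big)=\sum_{n\ge0}e_n\frac{a^n}{\sqrt{n!}},\qquad f'(a)=\sum_{r\ge0}c_r\frac{a^r}{\sqrt{r!}} .$$

Identity (10) becomes $\sum_{m,n}\langle e_m,e_n\rangle\,a^mb^n/\sqrt{m!\,n!}=\exp(ab)$, so the $e_n$ are orthonormal. Differentiating their generating series with respect to $a$ gives

$$x\,e_n=\sqrt{n+1}\;e_{n+1}+\sum_{r=0}^n\binom nr^{1/2}c_r\,e_{n-r}. \tag{11}$$

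Hence $\langle x^*e_n,e_m\rangle=\langle e_n,xe_m\rangle$ has squared modulus $n$ for $m=n-1$, and $\binom{n+r}{r}|c_r|^2$ for $m=n+r$. Bessel's inequality and (11) yield

$$n+\sum_{r\ge0}\binom{n+r}{r}|c_r|^2\;\le\;\|x^*e_n\|^2=\|xe_n\|^2=n+1+\sum_{r=0}^n\binom nr|c_r|^2. \tag{12}$$

The terms $r=0$ cancel. For $r\ge1$, Pascal's rule gives $\binom{n+r}r-\binom nr\ge\binom n{r-1}\geq 0$. Therefore $\binom n{r-1}|c_r|^2\le1$ for all $n$ and all $r\ge1$. Letting $n\to\infty$ forces $c_r=0$ for $r\ge2$. Thus $f$, $g$ and $\psi$ have degree at most 2. □

### 3.2. Mutual and pairwise independence

**Theorem (13)**

*Let $\mathbf s$ have $N$ mutually independent real or complex components, none almost surely constant. Let $A$ be a regular $N\times N$ matrix and $\mathbf z=A\mathbf s$. Consider the conditions:*

*(i) the $z_j$ are pairwise independent;*

*(ii) the $z_j$ are mutually independent;*

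*(iii) $A=\Lambda P$, with $\Lambda$ regular diagonal and $P$ a permutation.*

*Then (i) and (ii) are equivalent, and they imply that every shared source is Gaussian. If at most one source is Gaussian, all three conditions are equivalent. When $A$ has unit-norm columns, the diagonal entries of $\Lambda$ in (iii) have unit modulus.*

**Proof**

The implications (iii) ⇒ (ii) ⇒ (i) and the last sentence are clear. Assume (i). By Lemmas (5), (6) and (9), every shared source is Gaussian.

To obtain (ii), write $\mathbf z=\mathbf y+\mathbf r$, where $\mathbf y$ is the contribution of the shared sources. The vector $\mathbf y$ is Gaussian. Equation (4), summed over the shared sources, says that the characteristic function of $(y_j,y_k)$ factorizes near the origin. The real and imaginary parts of $y_j$ are thus uncorrelated with those of $y_k$, so $y_1,\dots,y_N$ are mutually independent. Furthermore, $\mathbf y,r_1,\dots,r_N$ depend on disjoint sets of sources. Hence the $z_j=y_j+r_j$ are mutually independent.

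To obtain (iii), suppose that at most one source is Gaussian. A shared source $s_q$ would then be the only one. Choosing $j\ne k$ with $A_{jq}A_{kq}\ne0$, equation (7) at $u=0$ would read $A_{kq}A_{jq}^*\operatorname{var}\{s_q\}=0$, which is impossible. So each column of $A$ has at most one non-zero entry. Since $A$ is regular, each has exactly one, and these entries lie in distinct rows. □

### 3.3. Complexity of the proof

The deduction in [3] is short only because the Darmois–Skitovich theorem is quoted. Written out as in [6], it has three further stages:

- Sources are eliminated one at a time by finite differences, which shows that certain second characteristic functions are polynomials.
- Marcinkiewicz's theorem lowers their degree to 2.
- Cramér's decomposition theorem separates the sources whose coefficients in the two outputs are proportional.

The last two stages rest on growth estimates for entire functions. The recent self-contained treatment of identifiability in [12] also proceeds by finite differences and Marcinkiewicz's theorem. For complex variables, [13] calls in addition on the multivariate extension due to Ghurye and Olkin.

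Part of this cost is inherent in examining one pair of outputs at a time, because the Darmois–Skitovich theorem implies Cramér's by an elementary argument [14]. Comparing one output with all the others avoids it. For real sources of finite variance, Lemma (6) replaces all three stages and gives the degree 2 directly. Lemma (5) is needed only to dispense with moments, and inequality (12) only for complex sources.

## 4. CONCLUDING REMARKS

For regular mixtures, the sufficiency of pairwise independence comes down to equations (7) and (8). The first makes the functions $h_p(A_{jp}u)$ of the shared sources in one output proportional to each other, and the second makes them constant. The argument uses the regularity of $A$ in an essential way. It does not reprove the Darmois–Skitovich theorem, and does not cover mixtures with more sources than outputs.
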